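\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}
\usepackage[nameinlink,noabbrev,capitalize]{cleveref}

\newcommand{\edyn}{\varepsilon_{\mathrm{dyn}}}
\newcommand{\erew}{\varepsilon_{\mathrm{rew}}}
\newcommand{\Ndyn}{N_{\mathrm{dyn}}}
\newcommand{\Nrew}{N_{\mathrm{rew}}}
\newcommand{\cdyn}{c_{\mathrm{dyn}}}
\newcommand{\crew}{c_{\mathrm{rew}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\declaretheorem{theorem}
\declaretheorem{lemma}

\title{On Sample Allocation for Training in Imagination:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A policy trained in imagination relies on a learned dynamics model and a learned reward model, which compete for one sample budget. \citet{timor2026training} bound the return error caused by the two models and derive the ratio of dynamics samples to reward samples that minimizes this bound under power-law scaling. We give a short, self-contained proof of their allocation theorem, including the bound it rests on, with the same hypotheses and constants. First, we add two triangle inequalities with a weight that makes the distance between the real and imagined states cancel over time. Earlier proofs estimate this distance at every horizon, or establish that the value function is Lipschitz, and we need neither step. Second, we read the optimal ratio from one scalar derivative, which also gives existence and uniqueness of the optimum. As a complement, we shorten the proof of their variance bound for noisy rewards and correct the accompanying unbiasedness claim.
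\end{abstract}

\section{Introduction}

\emph{Training in imagination} replaces the environment by two learned models during policy optimization: one predicts the next state and the other predicts the reward. The approach goes back to Dyna \citep{sutton1990integrated} and underlies recent agents such as Dreamer~3 \citep{hafner2025mastering}.

The two models learn at different rates from data with different prices. The main theorem of \citet[Theorem~1]{timor2026training} says how to divide a budget between them. Its derivation has two stages. The first bounds the return error through an induction on the rollout length and a rearranged double series. The second minimizes the bound through a Lagrangian, a system of stationarity equations, and a convexity argument.

Two questions arise about this derivation. The first concerns error propagation: must we know how far the imagined state drifts in order to bound the return error? The second concerns optimization: how little is needed to locate the best allocation and show that it is unique?

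\paragraph{Our contribution.}
This paper reproves the allocation theorem from the Lipschitz and power-law assumptions alone. No cited result is used in the proof.
\begin{enumerate}
  \item \textbf{Return error.} \Cref{lem:return} obtains the return-error bound by summing a single one-step inequality. The state drift cancels and is never estimated. This is the main simplification.
  \item \textbf{Sample allocation.} \Cref{thm:split} obtains the optimal ratio, existence, and uniqueness from one increasing function of one variable.
\end{enumerate}
\Cref{sec:noise} treats the other theorem of \citet{timor2026training}, on noisy rewards, which is independent of the allocation result.

\paragraph{Notation.}
The true Markov decision process $\mathcal{M}$ has deterministic dynamics $f\colon\mathcal{S}\times\mathcal{A}\to\mathcal{S}$, reward $r\colon\mathcal{S}\times\mathcal{A}\to\mathbb{R}$, and discount $\gamma\in[0,1)$. Here $\mathcal{S}$ and $\mathcal{A}$ are subsets of Euclidean spaces. The learned process $\hat{\mathcal{M}}$ has maps $\hat f,\hat r$, whose errors $\edyn:=\sup\|\hat f-f\|$ and $\erew:=\sup|\hat r-r|$ are finite. From a common initial state $s_0=\hat s_0$, a policy $\pi$ produces
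\[
s_{t+1}=f(s_t,\pi(s_t)),\quad r_t=r(s_t,\pi(s_t)),\qquad
\hat s_{t+1}=\hat f(\hat s_t,\pi(\hat s_t)),\quad \hat r_t=\hat r(\hat s_t,\pi(\hat s_t)).
\]
The returns are $J(\pi,\mathcal{M}):=\sum_{t\ge0}\gamma^t r_t$ and $J(\pi,\hat{\mathcal{M}}):=\sum_{t\ge0}\gamma^t\hat r_t$.

\section{Related work}

Bounds on return error in terms of one-step model error descend from the simulation lemma of \citet{kearns2002near}. The proofs we know for Lipschitz models take one of two routes. The first unrolls the dynamics. \citet[Theorems~1 and~2]{asadi2018lipschitz} bound the $t$-step prediction error by induction and then evaluate a discounted sum of geometric sums. Closest to this paper, \citet[Lemma~1]{timor2026training} follow that route with a learned reward. We start from the same two triangle inequalities as they do. Unlike these proofs, the proof of \cref{lem:return} has no multi-step error estimate and no double series.

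The second route passes through the value function. One shows that this function is Lipschitz \citep{hinderer2005lipschitz,rachelson2010locality}, and then compares the two processes through their Bellman equations \citep{gelada2019deepmdp,zhou2024robustness} or through a telescoping identity for values \citep{luo2019algorithmic}. In particular, \citet{gelada2019deepmdp} already obtain a bound of the form of \cref{eq:bound}, with separate reward and dynamics terms. The comparison step is short, but it depends on the regularity of the value function, which needs its own proof. Unlike these arguments, the proof of \cref{lem:return} uses no value function and sums over time only once.

Summing a one-step inequality for a nonnegative potential is a classical device. It is the storage-function argument of \citet{willems1972dissipative}, and potentials on pairs of trajectories are standard in incremental stability \citep{angeli2002lyapunov}. Our one-step inequality also has the shape of the fixed-point equation for bisimulation metrics \citep{ferns2004metrics}, which \citet{gelada2019deepmdp} bound in terms of latent distance. Unlike \citet{ferns2004metrics}, we construct no fixed point, because a multiple of the Euclidean distance already satisfies the inequality we need. Our contribution is the use of this device to shorten the present theorem.

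Dividing a budget so that marginal returns are equal is a textbook principle of resource allocation; see, for example, \citet{luss1975allocation}. \citet{hoffmann2022training} balance two power laws in a similar way for language models. The proof of \cref{thm:split} is this principle in its one-variable form. Unlike the proof of \citet{timor2026training}, it introduces no multiplier.

\section{Return error from a one-step inequality}
\label{sec:return}

How much return error can one unit of state error cause? We keep the assumptions of \citet{timor2026training}. For all states $s,s'$ and actions $a,a'$:
\begin{itemize}
  \item $\|f(s,a)-f(s',a')\|\le L_f(\|s-s'\|+\|a-a'\|)$;
  \item $|r(s,a)-r(s',a')|\le L_r(\|s-s'\|+\|a-a'\|)$;
  \item $\|\pi(s)-\pi(s')\|\le L_\pi\|s-s'\|$.
\end{itemize}
Rewards may be unbounded, and $\hat f,\hat r$ need not be continuous. Put $L:=L_f(1+L_\pi)$ and $\ell:=L_r(1+L_\pi)$, and assume $\gamma L<1$.

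One unit of state error changes the current reward by at most $\ell$, and it becomes at most $L$ units one discounted step later. We therefore assign it the price $p\ge0$ that solves
\begin{equation}
\label{eq:price}
p=\ell+\gamma Lp,
\qquad\text{that is,}\qquad
p=\frac{L_r(1+L_\pi)}{1-\gamma L_f(1+L_\pi)}.
\end{equation}

\begin{restatable}[Return-error bound]{lemma}{returnlemma}\label{lem:return}
Under the three Lipschitz conditions and $\gamma L<1$, both returns converge absolutely, and
\begin{equation}
\label{eq:bound}
\bigl|J(\pi,\mathcal{M})-J(\pi,\hat{\mathcal{M}})\bigr|
\le\sum_{t\ge0}\gamma^t|r_t-\hat r_t|
\le\frac{\erew+\gamma p\,\edyn}{1-\gamma}.
\end{equation}
\end{restatable}

\begin{proof}
Given in \cref{app:return}.
\end{proof}

With the value of $p$ substituted, \cref{eq:bound} is exactly the bound of \citet[Lemma~1]{timor2026training}. The proof shows that, with $d_t:=\|s_t-\hat s_t\|$,
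\[
|r_t-\hat r_t|\le(\erew+\gamma p\,\edyn)+p\,(d_t-\gamma d_{t+1}).
\]
After discounting, the last term telescopes to a nonpositive number. We therefore never need to know how fast $d_t$ grows.

\section{The optimal sample allocation from one derivative}
\label{sec:split}

Suppose that $\Ndyn$ dynamics samples and $\Nrew$ reward samples yield the errors
\begin{equation}
\label{eq:scaling}
\edyn=A_d\Ndyn^{-\alpha},\qquad \erew=A_r\Nrew^{-\beta},
\qquad A_d,A_r,\alpha,\beta>0.
\end{equation}
Fix unit costs $\cdyn,\crew>0$ and a budget $B>0$. An \emph{allocation} is a pair of positive counts with $\cdyn\Ndyn+\crew\Nrew=B$. As in the proof of \citet{timor2026training}, the counts are real numbers.

\begin{restatable}[Optimal sample ratio]{theorem}{splitthm}\label{thm:split}
Assume the hypotheses of \cref{lem:return} and the power laws in \cref{eq:scaling}. Let $(\Ndyn^*,\Nrew^*)$ be an allocation that minimizes the right-hand side of \cref{eq:bound}, and let $\edyn^*,\erew^*$ be its errors. Then
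\begin{equation}
\label{eq:ratio}
\frac{\Ndyn^*}{\Nrew^*}
=\frac{\alpha}{\beta}\cdot
\frac{\gamma L_r(1+L_\pi)}{1-\gamma L_f(1+L_\pi)}\cdot
\frac{\crew}{\cdyn}\cdot\frac{\edyn^*}{\erew^*}.
\end{equation}
If $\gamma L_r>0$, exactly one allocation satisfies \cref{eq:ratio}, and it is the unique minimizer.
\end{restatable}

\begin{proof}
Given in \cref{app:split}.
\end{proof}

\paragraph{Marginal returns.}
Up to the common factor $1/(1-\gamma)$, spending on dynamics lowers the bound at rate $\alpha\gamma p\,\edyn/(\cdyn\Ndyn)$, and spending on rewards lowers it at rate $\beta\erew/(\crew\Nrew)$. \Cref{eq:ratio} says that these rates are equal. Its Lipschitz factor is $\gamma p$, the price of a state error that arrives one step later.

\paragraph{The degenerate case.}
If $\gamma L_r=0$, the bound does not involve $\edyn$. Moving budget to reward samples then always helps, so no minimizer with positive counts exists. The condition in the last sentence of \cref{thm:split} is therefore necessary. It is implicit in the original proof.

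\section{Noisy rewards from orthogonality}
\label{sec:noise}

Nothing in this section is needed for \cref{thm:split}. Run a stochastic policy $\pi_\theta$ in $\mathcal{M}$ for $H$ steps. Write $w_t:=\nabla_\theta\log\pi_\theta(a_t\mid s_t)$, $r_t:=r(s_t,a_t)$, and $g_H:=\nabla_\theta\E\sum_{t<H}\gamma^tr_t$. We make the usual policy-gradient assumptions: the products $r_uw_t$ with $t\le u$ are integrable, and $\E[r_u]$ may be differentiated under the integral sign in likelihood-ratio form. The learner observes $r_t+\eta_t$ in place of $r_t$. For fixed weights $\rho_t\in[0,1]$, consider the \textsc{reinforce} estimator \citep{williams1992simple}
\[
\hat g^{(1)}:=\sum_{t=0}^{H-1}\rho_tw_t\sum_{u=t}^{H-1}\gamma^{u-t}(r_u+\eta_u).
\]
Let $\hat g$ be the average of $K$ independent copies, and let $g^{(1)}$ and $g$ be the same estimators without noise. For a random vector, $\Var[z]:=\E\|z-\E z\|^2$.

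\begin{restatable}[Effect of reward noise]{theorem}{noisethm}\label{thm:noise}
Let $\eta_0,\dots,\eta_{H-1}$ be i.i.d.\ with mean zero and variance $\sigma_\eta^2<\infty$, and jointly independent of the trajectory. If $W_H^2:=\E\max_{t<H}\|w_t\|^2$ is finite, then
\[
\E[\hat g]=\E[g],\qquad
\Var[\hat g]\le\Var[g]+\frac{\sigma_\eta^2HW_H^2}{K(1-\gamma)^2}.
\]
For $\rho_t=\gamma^t$, the common mean is $g_H$.
\end{restatable}

\begin{proof}
Given in \cref{app:noise}.
\end{proof}

The choice $\rho_t=1$ gives the variance bound of \citet[Theorem~2]{timor2026training}. Our statement differs from theirs in two ways. First, they assert $\E[\hat g]=g_H$ for $\rho_t=1$, but omitting the outer factor $\gamma^t$ is a known source of bias \citep{thomas2014bias,nota2020policy}. Second, their statement asks only that $\eta_t$ be independent of the history up to time $t$, while their proof uses independence from the whole trajectory, as we do. \Cref{app:example} shows that the statement fails if either change is dropped.

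\section{Discussion}

The allocation theorem reduces to two triangle inequalities, one telescoping sum, and one derivative. Its Lipschitz factor comes from the linear equation $p=\ell+\gamma Lp$. For $\ell>0$, the hypothesis $\gamma L<1$ is precisely the condition for this equation to have a nonnegative solution. As in \citet{timor2026training}, the allocation minimizes an upper bound, and it may differ from the allocation that minimizes the realized error in a given environment.

\appendix

\section{Full proofs}

\Cref{app:return,app:split} together form the complete proof of the allocation theorem.

\subsection{Proof of Lemma~\ref{lem:return}}
\label{app:return}

\returnlemma*

\begin{proof}
The maps $F(s):=f(s,\pi(s))$ and $R(s):=r(s,\pi(s))$ are Lipschitz with constants $L$ and $\ell$. Let $d_t:=\|s_t-\hat s_t\|$. Since $|R(\hat s_t)-\hat r_t|\le\erew$ and $\|F(\hat s_t)-\hat s_{t+1}\|\le\edyn$, the triangle inequality gives
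\[
|r_t-\hat r_t|\le\ell\,d_t+\erew,
\qquad
d_{t+1}\le L\,d_t+\edyn.
\]
Add $\gamma p$ times the second inequality to the first, and use $\ell+\gamma Lp=p$:
\[
|r_t-\hat r_t|+\gamma p\,d_{t+1}\le p\,d_t+\erew+\gamma p\,\edyn.
\]
Multiply by $\gamma^t$ and sum over $0\le t<T$. The distance terms cancel, except for $\gamma^Tp\,d_T\ge0$ on the left and $p\,d_0=0$ on the right. Hence, for every $T$,
\begin{equation}
\label{eq:partial}
\sum_{t<T}\gamma^t|r_t-\hat r_t|\le\frac{\erew+\gamma p\,\edyn}{1-\gamma}.
\end{equation}

To see that the returns exist, apply the same argument to the constant sequences $\hat s_t=s_0$ and $\hat r_t=r_0$, with $0$ and $\|s_1-s_0\|$ in place of $\erew$ and $\edyn$. This gives $\sum_t\gamma^t|r_t-r_0|<\infty$. So the true return converges absolutely, and by \cref{eq:partial} the imagined return does too. Letting $T\to\infty$ proves \cref{eq:bound}.
\end{proof}

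\subsection{Proof of Theorem~\ref{thm:split}}
\label{app:split}

\splitthm*

\begin{proof}
Parametrize allocations by $x:=\cdyn\Ndyn\in(0,B)$, so that $\crew\Nrew=B-x$. We must minimize $U(x):=\erew+\gamma p\,\edyn$. Here $\erew$ is a positive multiple of $(B-x)^{-\beta}$ and $\edyn$ is a positive multiple of $x^{-\alpha}$, so
\[
U'(x)=\frac{\beta\,\erew}{B-x}-\frac{\alpha\gamma p\,\edyn}{x}
=\frac{\beta\,\erew}{\crew\Nrew}-\frac{\alpha\gamma p\,\edyn}{\cdyn\Ndyn}.
\]
A minimizer on the open interval has $U'(x)=0$, and by \cref{eq:price} this equation is \cref{eq:ratio}. If $\gamma L_r>0$, then $U'$ increases continuously and strictly from $-\infty$ to $+\infty$. It therefore has exactly one zero, and $U$ strictly decreases before this zero and strictly increases after it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

\noisethm*

\begin{proof}
Averaging $K$ independent copies preserves means and divides variances by $K$, so take $K=1$. Following \citet{timor2026training}, collect the coefficient $v_u:=\sum_{t\le u}\rho_t\gamma^{u-t}w_t$ of each reward. Then
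\[
g=\sum_{u<H}r_uv_u,\qquad
\hat g=g+\sum_{u<H}\eta_uv_u,\qquad
\|v_u\|\le\frac{\max_t\|w_t\|}{1-\gamma}.
\]
Each $\eta_u$ has mean zero and is independent of the trajectory and the other noise variables taken together. Thus $\E[\hat g]=\E[g]$. If $\Var[g]=\infty$, the variance bound is trivial. Otherwise the same independence makes $g-\E g,\ \eta_0v_0,\dots,\eta_{H-1}v_{H-1}$ pairwise orthogonal in $L^2$, and Pythagoras' theorem gives
\[
\Var[\hat g]=\Var[g]+\sigma_\eta^2\sum_{u<H}\E\|v_u\|^2
\le\Var[g]+\frac{\sigma_\eta^2HW_H^2}{(1-\gamma)^2}.
\]
Finally, differentiating the density $\prod_{t\le u}\pi_\theta(a_t\mid s_t)$ gives $\nabla_\theta\E[r_u]=\E[r_u\sum_{t\le u}w_t]$. For $\rho_t=\gamma^t$ we have $v_u=\gamma^u\sum_{t\le u}w_t$, so $\E[g]=\sum_{u<H}\gamma^u\nabla_\theta\E[r_u]=g_H$.
\end{proof}

\section{A two-step example for noisy rewards}
\label{app:example}

Take $H=2$, $K=1$, $0<\gamma<1$, $\rho_t=1$, $s_0=0$, $f\equiv1$, and $r(s,a)=Msa$ with $M>0$. Let the actions be independent Bernoulli$(\theta)$ variables, and evaluate at $\theta=1/2$. Then $w_t=4a_t-2$, $W_H^2=4$, and $g=Ma_1(\gamma w_0+w_1)$.

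\paragraph{The outer discount.}
The expected return is $\gamma M\theta$, so $g_H=\gamma M$. But $\E[g]=M\,\E[a_1w_1]=M$. The estimator with $\rho_t=1$ is therefore biased even without noise.

\paragraph{Independence from the whole trajectory.}
Let $\eta_0:=2a_1-1$, and let $\eta_1$ be a uniform sign independent of both actions. These variables are i.i.d.\ with mean zero and variance one, and each is independent of the history up to its own time. Since $\hat g=g+\eta_0w_0+\eta_1(\gamma w_0+w_1)$, $\E[\eta_0w_0]=0$, and $\E[g\,\eta_0w_0]=2\gamma M$, we get
\[
\Var[\hat g]-\Var[g]=4\gamma M+4+4(1+\gamma^2).
\]
For large $M$ this exceeds the bound $8/(1-\gamma)^2$.

\end{document}
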